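# Flocking control against N−2 malicious agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of $N$ double integrators in dimension at least two is considered, in which malicious agents run the flocking law with falsified constant gains of unknown size and sign. Zhang, Yang, Jiang and Cao showed how to contain one such agent. This paper shows that $N-2$ of them can be contained, and that $N-1$ in general cannot. One normal agent, with local sensing and no communication, identifies all gains and steers the swarm to an exact flocking state at a prescribed time, without collision or loss of connectivity. The main assumptions are that this agent is not a cut vertex of the connected initial graph and that at most one alignment gain is zero. Neither can be dropped. The controller also needs exact measurements, unconstrained inputs, and known bounds on the gains and the initial state, with no initial distance equal to the sensing radius.

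## I. Introduction

Flocking laws combine alignment, attraction and repulsion so that agents with a limited sensing range acquire a common velocity and a fixed shape [2], [3]. Their usual analysis requires neighbors to exert equal and opposite forces. An agent that alters its gains breaks this symmetry and can scatter the group. Resilient consensus methods such as [4] discard suspicious data, which does not keep the offending vehicle in the swarm.

Zhang, Yang, Jiang and Cao [1] proposed to contain such an agent by placing its neighbors so that the forces on it cancel. Their Theorem 1 treats one malicious agent of known identity. It assumes that the normal agents form a connected graph and that the malicious agent has at least two neighbors, all mutually adjacent. They leave the case of several malicious agents open. The recent caging method of [5] also addresses a single compromised agent.

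A second malicious agent changes the problem. The swarm can follow one agent wherever it goes, but two must be brought to the same velocity through their own falsified controllers.

Indirect steering has been studied in other models. Han, Li and Guo [6] synchronize a Vicsek flock with one special agent. Uncertain targets are herded by one agent in [7] and by a team in [8]. Local controllability of an alignment model through one agent is proved in [9]. Global exact controllability is proved for point vortices by Dorsz and Glass [10], and for singular particle systems by Mertz, Nersesyan and Rissel [11]. In these last two works the interactions are singular and known. Here the potentials are bounded, the gains and the state are unknown, and the switching graph has to stay connected.

The contributions are as follows.

1. The number of malicious agents is raised from one to $N-2$, their identities need not be known, and flocking is reached at a prescribed time (Theorem 1, under Assumptions 1–3). The key step is a global exact controllability result for this model with one controlled agent.
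2. If no agent has both potential gains zero, the final formation can be locally exponentially stabilized for all but finitely many spacings (Theorem 2).
3. The number $N-2$ is optimal, and Assumptions 2 and 3 cannot be dropped. Theorem 1 preserves connectivity rather than every edge, and this is unavoidable (Theorem 3). With one malicious agent every edge can be kept (Proposition 1).

The balance condition comes from [1]. The use of one fast agent that visits the others is in the spirit of [6], [7], [10]. Integral regression [12], and the passage from approximate to exact controllability by a topological argument (compare [10], [11]), are known devices.

Section II states the problem, Section III gives the controllers, Section IV gives the counterexamples, and Section V concludes.

## II. Preliminaries

*Notations:* $|\cdot|$ is the Euclidean norm, $x_{ij}=x_i-x_j$, $v_{ij}=v_i-v_j$, and $e$ is the first coordinate vector of $\mathbb R^m$. A polygon is a path of finitely many segments, possibly of length zero.

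### A. Flocking of a swarm

Fix $N\ge3$, $m\ge2$ and $R,E>0$. The agents obey

$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i\in\mathbb R^m,\quad i\in\mathcal V=\{1,\dots,N\}.\tag{1}$$

Distinct agents are neighbors in the graph $\mathcal G(x)$ if $|x_{ij}|<R$. A configuration $x$ is *safe* if its points are distinct and $\mathcal G(x)$ is connected.

With $b=R^2/E$, the attractive and repulsive potentials of [1] have gradients

$$F_a(y)=\frac{2(R^2+b)\,y}{(R^2+b-|y|^2)^2},\qquad F_r(y)=-\frac{2(R^2+b)\,y}{(|y|^2+b)^2},\qquad |y|\le R.\tag{2}$$

Values outside this ball do not affect the dynamics, so we extend both to smooth compactly supported functions. The flocking law with gains $k_i=(k_{vi},k_{ai},k_{ri})^T$ is

$$u_i=-C_ik_i,\qquad C_i=\sum_{j\ne i}a_{ij}\,\big[\,v_{ij},\ F_a(x_{ij}),\ F_r(x_{ij})\,\big],\tag{3}$$

where $a_{ij}=1$ if $|x_{ij}|<R$ and $a_{ij}=0$ if $|x_{ij}|>R$. The *nominal law* has $k_i=(1,1,1)^T$.

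At distance exactly $R$ we allow any measurable weights $a_{ij}=a_{ji}\in[0,1]$. This includes Carathéodory and Filippov solutions, and solutions exist by the standard theory of differential inclusions [13]. Our results hold for every solution. Agent $i$ measures its weights $a_{ij}$ and, when $a_{ij}>0$, the vectors $x_{ij}$ and $v_{ij}$. This is the information used in (3).

### B. Malicious agents

Each agent in an unknown set $\mathcal M\subset\mathcal V$ runs (3) with its own unknown constant vector $k_i\in\mathbb R^3\setminus\{(1,1,1)^T\}$. The other agents are *normal*, and their inputs may be designed.

**Definition 1:** A safe configuration is *balanced* if

$$\sum_{j:\,0<|x_{ij}|<R}\big(k_{ai}F_a(x_{ij})+k_{ri}F_r(x_{ij})\big)=0\qquad\text{for all } i\in\mathcal M.\qquad\square$$

In a balanced configuration with a common velocity, every malicious agent has zero input, so it is contained in the sense of [1].

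### C. Problem formulation

**Problem $\mathcal F$:** Design the inputs of the normal agents so that

① $v_{ij}\to0$ for all $i,j$;

② the relative positions converge to those of a balanced configuration;

③ $x(t)$ is safe for all $t\ge0$. □

One normal agent $g$ is designated as the *guide*. Put $\mathcal W=\mathcal V\setminus\{g\}$ and assign the nominal gains to the normal agents in $\mathcal W$.

**Assumption 1:** Constants $\bar k,\bar v,\eta>0$ are known such that $|k_i|\le\bar k$ on $\mathcal W$ and, for $i\ne j$,

$$|v_{ij}(0)|\le\bar v,\qquad |x_{ij}(0)|\ge\eta,\qquad \big||x_{ij}(0)|-R\big|\ge\eta.\qquad\square$$

**Assumption 2:** $\mathcal G(x(0))$ is connected, and remains connected when $g$ is deleted. □

**Assumption 3:** At most one malicious agent has $k_{vi}=0$. □

Assumption 1 is not a smallness condition. Such constants exist whenever no initial distance is $0$ or $R$.

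## III. Main result

Let $\mathcal X$ be the open set of safe configurations whose graph remains connected when $g$ is deleted. Let $\mathcal X^\circ\subset\mathcal X$ be the open subset on which no distance equals $R$.

### A. Containment analysis

A *chain of spacing* $d\in(R/2,R)$ consists of all $N$ agents on a line at consecutive distances $d$, with the guide at one end and another normal agent at the other.

**Lemma 1:** Every chain lies in $\mathcal X^\circ$ and is balanced, whatever the gains.

**Proof:** Since $d<R<2d$, the graph is a path ending at $g$, and no distance equals $R$. Each malicious agent has exactly two neighbors, at opposite displacements. The functions (2) are odd. □

**Remark 1:** This is the geometric condition of [1, Lemma 1] with two neighbors. Those neighbors may themselves be malicious, so only two normal agents are needed. □

### B. Guide based flocking control

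The guide first tours the swarm to learn the gains and the state. It then steers the swarm to a chain.

**Theorem 1:** Suppose that Assumptions 1–3 hold and $|\mathcal M|\le N-2$. Fix $T>0$ and $d\in(R/2,R)$. Let the normal agents in $\mathcal W$ use the nominal law for $t<T$ and zero input afterwards. Then the guide has a causal controller, using only its own measurements and $N,R,E,\bar k,\bar v,\eta,T,d$, such that along every solution:

1. the guide's input is bounded and piecewise continuous;
2. $x(t)$ is safe for all $t\ge0$;
3. for $t\ge T$ all velocities are equal, all inputs vanish, and the swarm is a chain of spacing $d$.

In particular, Problem $\mathcal F$ is solved. The chain may be replaced, up to translation, by any balanced configuration in $\mathcal X^\circ$, chosen as a function of the gains. □

The proof needs an estimate and three lemmas. In these, all agents of $\mathcal W$ run (3).

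The guide *flies a polygon with step* $\tau$ if it covers each segment $[z,z']$ from rest to rest according to

$$x_g=z+\phi(t/\tau)(z'-z),\qquad \phi(s)=3s^2-2s^3,\quad 0\le t\le\tau.\tag{4}$$

For any motion of the guide and $i\in\mathcal W$, equation (3) gives

$$\dot v_i=k_{vi}a_{ig}v_g+\omega_i,\qquad |\omega_i|\le K(1+W),\qquad W=\max_{j\in\mathcal W}|v_j|,\tag{5}$$

where $K$ depends only on $N,R,E,\bar k$. If the guide travels a length at most $\ell$ in time at most $1$, Gronwall's inequality gives

$$1+W(t)\le\big(1+W(0)+\bar k\ell\big)\exp K.\tag{6}$$

This bound does not depend on the speed of the guide.

Call a solution on a compact interval *regular* if it stays in $\mathcal X$, starts and ends in $\mathcal X^\circ$, and has $x_{ij}^Tv_{ij}\ne0$ whenever $|x_{ij}|=R$.

**Lemma 2:** A regular solution is the only solution with its initial state and guide input. If initial states converge to this state and inputs converge to this input in $L^1$, then the corresponding solutions converge uniformly to it and are eventually regular.

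**Proof:** Suppose another solution agrees with it up to time $t_*$. At $t_*$ each pair either has distance different from $R$ or crosses that distance with nonzero speed. Hence both solutions have the same constant weights on some interval $(t_*,t_*+\varepsilon)$. They agree there by uniqueness for ordinary differential equations. This proves the first statement.

Solutions with converging data are bounded and equicontinuous. Along a subsequence they converge uniformly and their weights converge weak-* in $L^\infty$. Since (3) is linear in the weights, the limit is a solution with the limiting data, and so it is the given one. Thus the whole sequence converges. Regularity is preserved by small uniform changes of $(x,v)$. □

Call a segment in $\mathcal X$ *transversal* if its ends lie in $\mathcal X^\circ$ and each $|x_{ij}|$ has nonzero derivative along it wherever it equals $R$. This is an open condition on the ends.

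**Lemma 3:** Any two points of $\mathcal X^\circ$ are joined by a polygon of transversal segments.

**Proof:** Since $m\ge2$, the collision-free configurations form the complement of finitely many subspaces of codimension at least two. So the two points are joined by a collision-free path. A small multiple of that path has all distances below $R$, and therefore lies in $\mathcal X$. Also $\lambda\mathcal X\subset\mathcal X$ for $0<\lambda\le1$. Thus the open set $\mathcal X$ is connected, and the points are joined by a polygon in it with at least one inner vertex.

For $y\in\mathbb R^m$ with $|y|\ne R$, consider the points $y'$ for which $[y,y']$ ends on or is tangent to the sphere of radius $R$. They lie on that sphere or on its tangent cone from $y$, so they form a null set. Perturb the inner vertices in turn to avoid these null sets for all pairs $i,j$, the last one with respect to both adjacent vertices. □

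For $x\in\mathcal X^\circ$ and $i\in\mathcal W$, let $B_i$ be the open ball of radius $R$ about $x_i$ and let $S_i=\partial B_i$. The set

$$U(x)=\Big(\bigcup_{i\in\mathcal W}B_i\Big)\setminus\{x_i:i\in\mathcal W\}$$

is open, connected and contains $x_g$. A polygon $\gamma$ is *admissible* for $x$ if it lies in $U(x)$, has no vertex on any $S_i$, and meets each $S_i$ transversally. This is an open condition on $x$ and the vertices. Define

$$I_i(\gamma,x)=\int_\gamma \mathbf 1_{B_i}(z)\,dz\in\mathbb R^m.$$

By (5), a fast flight along $\gamma$ changes $v_i$ by approximately $k_{vi}I_i$. The next lemma shows that the vectors $I_i$ can be assigned independently.

**Lemma 4:** Each $x^0\in\mathcal X^\circ$ has an open neighborhood $\Lambda(x^0)\subset\mathcal X^\circ$ with the following property. For every $D>0$ there are closed admissible polygons $\gamma(x,\Delta)$ starting at $x_g$, defined for $x\in\Lambda(x^0)$ and $\Delta=(\Delta_i)_{i\in\mathcal W}$ with $|\Delta|\le D$, such that

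$$I_i(\gamma(x,\Delta),x)=\Delta_i\qquad(i\in\mathcal W).$$

The number of vertices is fixed, and the vertices are continuous in $(x,\Delta)$.

**Proof:** Work first at $x^0$ and fix $i\in\mathcal W$. Agent $i$ has a neighbor $j\in\mathcal W$, so $S_i\cap B_j$ is a nonempty open subset of $S_i$. Every other sphere meets $S_i$ in a nowhere dense set. Hence there are two points of $S_i\cap U(x^0)$ that lie on no other sphere and have nonparallel normals.

Let $q$ be either point. Take $q^-\in B_i$ and $q^+\notin \overline{B_i}$ on the normal at $q$, close to $q$ and symmetric about it. For small $w\in\mathbb R^m$ the triangle

$$q^-\to q^+\to q^++w\to q^-$$

is admissible. For $l\ne i$ it lies entirely inside or entirely outside $B_l$, so $I_l=0$. It leaves $B_i$ at $q$ and returns at a point $q(w)$, so $I_i=q-q(w)$.

Write $q(w)=q^-+\mu(w)(q^++w-q^-)$, where $\mu$ is smooth and $\mu(0)=1/2$. The derivative of $q(w)$ at $0$ takes values in the tangent space of $S_i$ at $q$, while $q^+-q^-$ is normal. This derivative therefore sends each tangent vector $w$ to $w/2$. The tangent spaces at the two chosen points together span $\mathbb R^m$.

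Join $x_g^0$ to each of the $2(N-1)$ points $q^-$ by an admissible polygon, using the perturbation argument of Lemma 3. For each triangle in turn, go out along this polygon, round the triangle, and back the same way. The outward and return integrals cancel. Replacing each return to the base point $x^0_g$ by $x_g$ gives a closed polygon depending on $x$ and on the list $\mathbf w$ of all the vectors $w$.

By transversality, $(x,\mathbf w)\mapsto(I_i)_{i\in\mathcal W}$ is smooth near $(x^0,0)$. It vanishes at that point, and its derivative in $\mathbf w$ is onto. The implicit function theorem gives the required polygons for $x$ in a neighborhood $\Lambda(x^0)$ and $|\Delta|\le D_0$, with some $D_0>0$. For general $D$, fix an integer $n\ge D/D_0$ and traverse $\gamma(x,\Delta/n)$ exactly $n$ times. □

**Proof of Theorem 1:** Part A shows that the guide can safely determine the gains and the state before time $T/2$. Part B shows that it can then reach the target at time $T$. We use throughout that (1) and (3) are invariant under changes of inertial frame.

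*Part A.* Use the frame in which the guide starts at rest at the origin. The guide knows its own state in this frame from its input. Put $\rho=\eta/(20\sqrt m)$. We describe the tour under the hypothesis

$$|x_i(t)-x_i(0)|\le\rho/4\qquad(i\in\mathcal W),\tag{7}$$

which is verified below. Under (7) the agents of $\mathcal W$ stay distinct and their mutual weights are constant.

*The tour.* When the guide first sees agent $i$, it records its position $\hat x_i$. Let $Z_i$ be the axis-parallel cube with center $\hat x_i$ and half-side $\rho$. The *probe points* of $i$ are $\hat x_i+l\rho e$ for $l=3,2,-2,-3$. By (7), agent $i$ stays in the interior of $Z_i$, and the cube and the probe points are within $\eta/8$ of $x_i(t)$ at every time of the tour. The cubes are disjoint, and contain neither a probe point nor $x_g(0)$. Whenever the guide is within $\eta/8$ of $i$, Assumption 1 implies that it sees exactly $i$ and the neighbors of $i$ in $\mathcal W$.

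Starting from one of its neighbors, the guide makes a depth-first search of the connected graph on $\mathcal W$. At each visit it passes through the four probe points in the stated order. Each leg is a straight segment, except that a part inside a cube is replaced by at most three segments on the boundary of that cube.

The straight segment has length at most $R-3\eta/4$. An agent not yet seen is thus at distance at least $3\eta/4$ from it and can be ignored, so the tour can be planned online. On the straight parts the guide is within $R-5\eta/8$ of the agent it is approaching. On a detour it is within $\eta/8$ of some agent. It never enters the interior of a cube. Hence the configuration stays in $\mathcal X$, and at the last probe point it lies in $\mathcal X^\circ$.

There are at most $8N$ legs, each with at most $4N$ segments of length at most $R$. Fly them with step $\tau$. In the rest of Part A, the constants in $O(\cdot)$ depend only on known quantities. As long as (7) holds, (6) gives $W=O(1)$, and so $x_i(t)=x_i(0)+O(\tau)$. For small $\tau$, equality in (7) is therefore never reached, and the tour ends before $T/2$.

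*The gains.* Let $J_i$ be the interval of one passage from the first to the fourth probe point of $i$, and let $t_i$ be its initial time. On $J_i$ the guide knows $x_i$, $v_i$ and the continuous matrix $C_i$.

Suppose that $C_i\kappa=0$ on $J_i$ for a unit vector $\kappa=(\kappa_v,\kappa_a,\kappa_r)^T$. The first column of $C_i$ is $-v_g+O(1)$, and the other two are $O(1)$. Between the first two probe points $|v_g|$ reaches $3\rho/(2\tau)$. Hence $\kappa_v=O(\tau)$.

At the probe points $v_g=0$. With $F=\kappa_aF_a+\kappa_rF_r$ we obtain

$$F(-l\rho e)+\sum_{j\in\mathcal W\setminus\{i\}}a_{ij}F(x_{ij}(0))=O(\tau),\qquad l=\pm2,\pm3.$$

Subtracting the equations for $l$ and $-l$ gives $F(2\rho e)=O(\tau)$ and $F(3\rho e)=O(\tau)$. These are two independent linear conditions on $(\kappa_a,\kappa_r)$, since $|F_a(y)|/|F_r(y)|$ is strictly increasing in $|y|\in(0,R]$. Thus $|\kappa|=O(\tau)$, a contradiction for small $\tau$.

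Put $Y_i(t)=\int_{t_i}^tC_i$. It follows that $\int_{J_i}Y_i^TY_i$ is positive definite. Integrating (3) now gives

$$k_i=-\Big(\int_{J_i}Y_i^TY_i\,dt\Big)^{-1}\int_{J_i}Y_i^T\big(v_i(t)-v_i(t_i)\big)\,dt.\tag{8}$$

So the guide knows all gains, and hence $\mathcal M$.

*The state.* During the tour, $\zeta_i=(x_i,v_i)$, $i\in\mathcal W$, satisfies $\dot\zeta_i=H_i(\zeta)+\beta_i(t)$. The function $H$ describes the dynamics within $\mathcal W$. It is now known and is globally Lipschitz with constant $O(1)$. The term $\beta_i$ is the action of the guide on $i$, which is determined by $k_i$ and the recorded measurements. Therefore $\zeta$ solves

$$\zeta_i(t)=\zeta_i(t_i)+\int_{t_i}^t\big(H_i(\zeta)+\beta_i\big)\,ds\qquad(i\in\mathcal W),$$

in which all data are known. The tour lasts $O(\tau)$, so for small $\tau$ the right side is a contraction in the uniform norm. Its unique fixed point gives the state at the end of the tour.

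*Part B.* By Assumption 3, choose $h\in\mathcal W$ such that $k_{vi}\ne0$ for all $i\in\mathcal W\setminus\{h\}$. *Normalize* a state by subtracting $x_h$ from all positions and $v_h$ from all velocities. The normalized states with configuration in $\mathcal X^\circ$ form an open subset $\Omega$ of a Euclidean space. We prove the following.

> **Exact controllability.** For all $p,p^*\in\Omega$ and $T'>0$, some piecewise continuous guide input produces a regular solution from $p$ whose normalized state at time $T'$ is $p^*$.

Join the configurations of $p$ and $p^*$ by a polygon $x^0,\dots,x^n$ from Lemma 3, with all vertices normalized. Let $Q\subset\Omega$ be the closed ball of radius $r$ about $p^*$. Take $r>0$ so small that, for every $\theta=(x^\theta,v^\theta)\in Q$, we have $x^\theta\in\Lambda(x^n)$ and $[x^{n-1},x^\theta]$ is transversal.

For continuous maps $\Phi,\Psi:Q\to\Omega$, write $\Phi\rightsquigarrow\Psi$ if the following holds for every $\varepsilon>0$. There are piecewise continuous inputs $u^\theta$, with a common duration at most $\varepsilon$ and $L^1$-continuous in $\theta$, such that the solution from $\Phi(\theta)$ is regular and its normalized final state is within $\varepsilon$ of $\Psi(\theta)$.

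This relation is transitive. Choose the second family first, with accuracy $\varepsilon/2$. By Lemma 2 and compactness of $Q$, it stays regular and has accuracy $\varepsilon$ under all sufficiently small initial errors. Then choose the first family accurately enough and concatenate.

*Step 1: changing velocities.* Suppose $\Phi=(x(\theta),v(\theta))$ and $\Psi=(x(\theta),v'(\theta))$, where $x(Q)$ lies in one of the neighborhoods of Lemma 4. We show that $\Phi\rightsquigarrow\Psi$.

A constant input over a time $\tau$ can change $v_g$ by any prescribed continuous function of $\theta$. By (5) and (6), all other components change by $O(\tau)$, and for small $\tau$ no distance reaches $R$. By transitivity we may therefore assume $v_g=v_g'=0$.

Set $\Delta_h=0$ and $\Delta_i=(v_i'-v_i)/k_{vi}$ for the other $i\in\mathcal W$. Fly $\gamma(x(\theta),\Delta(\theta))$ with step $\tau$. By (6), $W$ is bounded uniformly in $\theta$ and small $\tau$. In the time $s=t/\tau$, the positions therefore converge in $C^1$, uniformly in $\theta$, to the motion in which $\mathcal W$ stands still and the guide follows $\gamma$.

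That limiting motion lies in $\mathcal X$. It crosses every sphere with nonzero radial speed, because $\gamma$ is admissible and $\phi'>0$ on $(0,1)$. So the solutions are regular for small $\tau$.

Along any sequence $\tau_\nu\to0$, $\theta_\nu\to\theta$, the weight $a_{ig}$ converges for all but finitely many $s$. Dominated convergence and compactness of $Q$ give $\int a_{ig}v_g\,dt\to\Delta_i$ uniformly in $\theta$. By (5), the final velocities tend uniformly to $v_i+k_{vi}\Delta_i=v_i'$. The final values of $x_h$ and $v_h$ tend to zero, so normalization does not affect the limit.

*Step 2: changing positions.* Let $[x,x']$ be one of the segments of $x^0,\dots,x^{n-1},x^\theta$, and put $\xi=x'-x$. We show that $(x,0)\rightsquigarrow(x',0)$.

For $\lambda\ge1$, Step 1 gives $(x,0)\rightsquigarrow(x,\lambda\xi)$. From the latter state apply zero input for time $1/\lambda$. By (5) and (6), all speeds and accelerations are $O(\lambda)$, so $v=\lambda\xi+O(1)$. In the time $s=\lambda t$, the configuration is thus within $O(1/\lambda)$ of $x+s\xi$ in $C^1$, uniformly in $\theta$.

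For large $\lambda$ this solution is regular by transversality. Its normalized final state $(x^\lambda,v^\lambda)$ is continuous in $\theta$, and $x^\lambda=x'+O(1/\lambda)$. Step 1 applies again and gives $(x^\lambda,v^\lambda)\rightsquigarrow(x^\lambda,0)$.

Fix $\lambda$ first, and then concatenate the three motions as in the proof of transitivity. Both the duration and the error can be made $O(1/\lambda)$, which proves the assertion.

*Step 3: exact arrival.* Steps 1 and 2 give

$$p\rightsquigarrow(x^0,0)\rightsquigarrow\cdots\rightsquigarrow(x^{n-1},0)\rightsquigarrow(x^\theta,0)\rightsquigarrow\theta.$$

Let $\bar p(t)$ be the normalized solution with zero guide input and $\bar p(0)=p^*$. Suppose first that $T'$ is so small that $|\bar p(t)-p^*|\le r/2$ on $[-T',0]$. Choose a family as above with duration $t_1\le T'$ and accuracy $r/2$. By Lemma 2 its normalized endpoint map $\Theta$ is continuous. Since $|\Theta(\theta)-\theta|\le r/2$, the map

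$$\theta\mapsto\bar p(t_1-T')+\theta-\Theta(\theta)$$

sends $Q$ into itself. Brouwer's theorem gives a fixed point, at which $\Theta(\theta)=\bar p(t_1-T')$. The input $u^\theta$, followed by zero input, reaches $p^*$ at time $T'$.

For general $T'$, divide the interval into sufficiently short equal parts. Steer $p$ to $p^*$ on the first, and $p^*$ to itself on each of the others. This proves exact controllability.

To finish, let $p$ be the normalized state found in Part A. Since $|\mathcal M|\le N-2$, the guide knows a second normal agent and can select a chain. Let $p^*$ be this chain, or the chosen balanced configuration, with equal velocities. The guide steers to $p^*$ at time $T$ and uses zero input afterwards. By balance, the rigid translation is a solution for $t\ge T$. It is the only one, because the dynamics are smooth near it. □

**Remark 2:** If $d=R/\sqrt2$, then $F_a+F_r$ vanishes at distance $d$. The normal agents in $\mathcal W$ may then keep the nominal law forever, and only the guide needs a new controller. □

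**Remark 3:** Theorem 1 is a solvability result. Its inputs can be very large, its steering stage is open loop, and Lemma 4 uses the sharp sensing boundary of the model. No robustness to measurement noise is claimed. □

### C. Stabilization of the chain

A balanced chain may be unstable. Number its agents in order, with $g=N$. After time $T$, let the inner normal agents keep the nominal law, and let agent $1$ use

$$u_1=-v_{12}-(x_{12}-x_{12}^*),\tag{9}$$

where $x_{12}^*$ is the displacement it recorded at time $T$. These inputs vanish on the translating chain. Agent $1$ recognizes its role because it has only one neighbor.

**Theorem 2:** Suppose that $(k_{ai},k_{ri})\ne(0,0)$ for every $i\in\mathcal M$. For all but finitely many $d\in(R/2,R)$, the guide has a linear dynamic feedback, using only its displacement error relative to agent $N-1$, that makes the chain locally exponentially stable in relative positions and velocities. The feedback and the exceptional spacings depend on the gains, which are known from (8). □

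**Proof:** Write $k_{ai}F_a(y)+k_{ri}F_r(y)=f_i(|y|^2)y$. In coordinates along and across the chain, the linearization splits into $m$ systems of the form

$$s^2\xi_1=p_1(s)(\xi_2-\xi_1),\qquad s^2\xi_i=p_i(s)(\xi_{i+1}-2\xi_i+\xi_{i-1}),\qquad s^2\xi_N=u,$$

where $1<i<N$. Here $p_1=s+1$ and $p_i=k_{vi}s+\sigma_i(d^2)$. Across the chain $\sigma_i(w)=f_i(w)$, and along it $\sigma_i(w)=f_i(w)+2wf_i'(w)$.

Write the first $N-1$ equations as $P(s)\xi=0$. Let $D_j(s)$ be the leading $j\times j$ minor of $P$, with $D_0=1$. We claim that, outside a finite set of spacings,

$$p_j(s)=0\ \Longrightarrow\ sD_{j-1}(s)\ne0\qquad(s\in\mathbb C,\ 1\le j<N).\tag{10}$$

This is clear for $j=1$. By (2), each $\sigma_j$ with $j>1$ is rational and has a pole at $-b$ or $R^2+b$. All poles of the functions $\sigma_i$ have the same order: two across the chain and three along it. Exclude the finitely many zeros of $\sigma_j$. This settles the case $k_{vj}=0$.

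Otherwise the root of $p_j$ is $s_j(w)=-\sigma_j(w)/k_{vj}$. As $w$ tends to a pole of $\sigma_j$, we have $|s_j|\to\infty$ and $p_i(s_j)=O(|s_j|)$ for every $i$. Hence $D_{j-1}(s_j)/s_j^{2(j-1)}\to1$. The rational function $w\mapsto D_{j-1}(s_j(w))$ is therefore nonzero, and excluding its zeros proves (10).

By the Hautus tests [14], the system is controllable if $P(s)$ has full row rank for every $s\in\mathbb C$. It is observable from $(\xi_{N-1},\xi_N)$ if no nonzero vector in any $\ker P(s)$ has both these entries zero.

Suppose $c^TP(s)=0$, and let $c_j$ be the last nonzero entry of $c$. Column $j+1$ gives $p_j(s)=0$. Columns $1,\dots,j-1$ and (10) then give $c_1=\dots=c_{j-1}=0$. Column $j$ gives $s=0$, contrary to (10).

Next suppose $P(s)\xi=0$, where the last nonzero entry is $\xi_{j-1}$ and $j\le N-1$. Row $j$ gives $p_j(s)=0$, and the preceding rows give $D_{j-1}(s)=0$. This again contradicts (10).

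The system in relative coordinates is the quotient by uniform translational motions, so it is controllable. It is also observable from $\xi_{N-1}-\xi_N$. Indeed, if this output and $u$ vanish, subtracting the uniform motion $\xi_N$ makes both $\xi_{N-1}$ and $\xi_N$ zero, and hence all of $\xi$.

A controllable and observable linear system is exponentially stabilized by an observer-based feedback [14]. The nonlinear dynamics are smooth near the chain, so the same feedback stabilizes it locally and exponentially. □

### D. One malicious agent

If $|\mathcal M|=1$, Assumption 3 is automatic. A connected graph has at least two vertices that are not cut vertices, so a guide satisfying Assumption 2 exists. However, [1] allows initial distances equal to $R$ and also preserves every edge. A standard sliding-mode construction [15] recovers both features, without the neighborhood assumptions of [1].

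**Proposition 1:** Let $\mathcal M=\{f\}$, and allow $k_f(t)$ to be measurable with $|k_f(t)|\le\bar k$. Suppose that $f$, $\bar k$ and the initial state are known at the design stage, and that $x(0)$ is safe. For any $T>0$ and $0<\bar\delta<R/2$, Problem $\mathcal F$ can be solved without losing an initial edge, each normal agent measuring one neighbor. From time $T$ the normal agents form a regular polygon of radius $\bar\delta$ about $f$ (an antipodal pair if $N=3$).

**Proof:** Consider the collision-free configurations in which all initial edges are shorter than $R$. This set is open, is connected by the argument of Lemma 3, and contains the target. Choose in it a reference motion $r_j(t)$ with bounded acceleration and $r_f=0$. Let it match the initial relative state, brake in a short time, and then follow a polygon to rest at the target from time $T$.

Take a spanning tree of the initial graph rooted at $f$, with parent map $\pi$. Set

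$$y_j=v_{j\pi(j)}-\dot r_j+\dot r_{\pi(j)},\qquad u_j=\ddot r_j-\ddot r_{\pi(j)}-K_j\operatorname{sgn}y_j,$$

with the sign taken componentwise. Then $\dot y_j=-K_j\operatorname{sgn}y_j-u_{\pi(j)}$.

While all $|y_j|\le1$, equation (3) gives a known bound on $|u_f|$. Choose the $K_j$ from the root outwards, each larger than the resulting bound on $|u_{\pi(j)}|$. Along every Filippov solution $|y_j|^2$ is then nonincreasing, so $y_j\equiv0$ and $x_{jf}=r_j$ for all time. The target is balanced for all gains, since the vectors $x_{fj}$ have equal length and sum to zero. □

## IV. Counterexamples

**Theorem 3:** The following hold even if all normal agents know the gains and the full state.

1. If $N-1$ agents have gains $(1/2,0,1)^T$, Problem $\mathcal F$ has no solution.
2. If two malicious agents have zero alignment gain, then, for any other gains and any initial positions, there are initial velocities for which it has no solution.
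3. There is an instance with no solution in which Assumptions 1 and 3 hold, $|\mathcal M|=N-2$, and the initial graph is connected.
4. There is an instance satisfying the hypotheses of Theorem 1 in which no controller keeps all initial edges.

**Proof:** 1) The convex hull of a safe configuration has at least two vertices, so one of them is a malicious agent $i$. Choose $c$ with $c^Tx_{ij}>0$ for all $j\ne i$. Agent $i$ has a neighbor, and $c^TF_r(x_{ij})<0$ for every neighbor $j$. Thus no configuration is balanced.

2) The accelerations of these two agents $i,j$ are bounded by a constant $A$ independent of all velocities. Hence $|x_{ij}(1)|\ge|v_{ij}(0)|-|x_{ij}(0)|-A$. For large $|v_{ij}(0)|$ this exceeds $(N-1)R$, and the graph is disconnected.

3) Place agents $1,2,3,4$ at $0,de,2de,3de$, with $2R/3<d<R$. Let $1$ and $4$ be malicious with gains $(1/2,0,0)^T$, and take $v_4(0)=-v_1(0)=3Re$. Put $L=e^Tx_{41}$, so that $L(0)>2R$.

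Suppose that the graph stays connected. While $L>2R$, no agent is at distance at most $R$ from both $1$ and $4$. Each of the two must have a neighbor, so each has exactly one, and by continuity their weights are constant. For $i=1,4$, the vector $v_i+\frac12\sum_ja_{ij}x_{ij}$ is then constant, which gives $|v_i(t)-v_i(0)|\le2R$. Hence $\dot L\ge2R$. So $L$ stays above $2R$ and eventually exceeds $3R$, a contradiction.

4) Add normal agents $2'$ and $3'$ at new positions close to $2$ and $3$. The hypotheses of Theorem 1 hold with $g=2$. If all initial edges are kept, then while $L>2R$ agent $1$ interacts exactly with $2,2'$, and agent $4$ exactly with $3,3'$. The same conserved vectors give $|v_i(t)-v_i(0)|\le2R$ and $\dot L\ge2R$. Eventually $L>3R$, so an edge of the path $1,2,3,4$ is lost. □

**Remark 4:** In the last example the normal agents form a connected graph, and each malicious agent has two adjacent normal neighbors. So the edge preservation of [1] does not extend to two malicious agents, even under the assumptions made there. The argument for 1) also explains why $m\ge2$ is needed: on a line, a repulsive agent that starts at an end must stay at that end. □

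## V. Conclusion

Under Assumptions 1–3, with exact measurements and unconstrained inputs, a swarm of $N$ agents can contain $N-2$ malicious members and flock at any prescribed time. This number is optimal, and one guide with local sensing performs all the identification and steering. Input limits, measurement noise, and several malicious agents with time-varying gains remain to be studied.

## References

[1] C. Zhang, H. Yang, B. Jiang, and M. Cao, "Flocking control against malicious agent," *IEEE Trans. Autom. Control*, vol. 69, pp. 3278–3285, 2024; arXiv:2308.04285.

[2] C. W. Reynolds, "Flocks, herds and schools: A distributed behavioral model," *Computer Graphics*, vol. 21, pp. 25–34, 1987.

[3] R. Olfati-Saber, "Flocking for multi-agent dynamic systems: Algorithms and theory," *IEEE Trans. Autom. Control*, vol. 51, pp. 401–420, 2006.

[4] S. M. Dibaji and H. Ishii, "Resilient consensus of second-order agent networks: Asynchronous update rules with delays," arXiv:1701.03430.

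[5] L. Petruzziello, C. Fioravanti, and G. Oliva, "Distributed containment of a compromised agent through repulsive cages," arXiv:2607.01230.

[6] J. Han, M. Li, and L. Guo, "Soft control on collective behavior of a group of autonomous agents by a shill agent," arXiv:1007.0803.

[7] R. A. Licitra, *Autonomous Herding of Uncontrolled Uncertain Agents: A Switched Systems Approach*, Ph.D. dissertation, University of Florida, 2017.

[8] E. Sebastián, E. Montijano, and C. Sagüés, "Adaptive multi-robot implicit control of heterogeneous herds," arXiv:2206.05888.

[9] M. Caponigro, M. Fornasier, B. Piccoli, and E. Trélat, "Sparse stabilization and control of alignment models," arXiv:1210.5739.

[10] J. Dorsz and O. Glass, "Exact controllability of the vortex system by means of a single vortex," arXiv:2209.06483.

[11] L. Mertz, V. Nersesyan, and M. Rissel, "Controllability and exponential mixing in singular interacting particle systems," arXiv:2607.08435.

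[12] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence using finite excitation," *Int. J. Adapt. Control Signal Process.*, vol. 33, 2019.

[13] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[14] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.

[15] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.
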